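\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Infill inference for the non-stationary Hawkes process at every time scale of the kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hawkes process with a time-varying baseline is often fitted to a single window that contains many events. Its
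likelihood theory has been developed under two scalings: the kernel is either held fixed or shrunk in step with the mean
gap between events. We remove this choice. For about $n$ events in a window $b_n$ times as long as the time scale of the
kernel, we prove that the maximum likelihood estimator is asymptotically normal and efficient for every sequence $b_n$
above a constant. The kernel may be singular at the origin. For square integrable families the kernel parameters converge
at the rate $\{n/b_n+\min(b_n,n)\}^{-1/2}$, which is $n^{-1/2}$ under both known scalings but falls to $n^{-1/4}$ between
them. We then determine what can be learned about a fixed kernel when the baseline is unknown. Two kernels of power type
can be told apart if and only if their difference is not square integrable. In particular, the branching ratio of an
exponential, Pareto or Gamma kernel cannot be estimated consistently, while that of a Weibull kernel can be estimated
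exactly when its shape is at most $1/4$, and we find the optimal rate. In place of ergodicity, we prove that the
information in a subcritical Hawkes process concentrates around its mean whatever the baseline and the kernel.
\end{abstract}

\section{Introduction}\label{sec:intro}

The self-exciting point process of Hawkes \cite{H71} is a standard model for events that arrive in bursts, such as
trades, earthquakes and infections. Started from an empty history, it has intensity
\[
 \lambda_t=\nu(t)+\int_0^{t-}g(t-s)\rmd N_s ,
\]
with baseline $\nu$, excitation kernel $g$ and branching ratio $\eta=\int_0^\infty g<1$.

An asymptotic theory for one densely populated window must say how the time scale of the kernel compares with the length
of the window and with the mean gap between events. We leave this open by considering the intensities
\begin{equation}\label{eq:infill}
 \tilde\lambda^n_t=n\nu(t)+\int_0^{t-}b_n\,g\big(b_n(t-s)\big)\rmd\tilde N^n_s,\qquad t\in[0,1].
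\end{equation}
The window holds about $n$ events and is $b_n$ kernel time scales long.

The likelihood literature treats two choices of $b_n$. Chen and Hall \cite{CH13} keep $b_n$ fixed, so that
$\tilde\lambda^n/n$ has a deterministic limit. The choice $b_n=n$ reduces to the long-span setting of \cite{O78,CY17}
when $\nu$ is constant, and was used for non-stationary models with exponential kernel in \cite{CP18,KCD23}. Kwan, Chen
and Dunsmuir \cite{KCD24}, whose paper is our starting point, extended it to non-exponential kernels by approximating the
process on blocks by stationary ergodic ones. Their central limit theorem asks for fifth-power integrability of $g$ and
its derivatives, which restricts Gamma and Weibull kernels to shapes above $4/5$. Deschatre, Gruet and Lotz \cite{DGL25}
allow multivariate nonlinear models and a time-varying branching ratio, again with $b_n=n$ and with kernels in every
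$L^q$. Recent efficiency results \cite{DK26,DR26} concern constant baselines and kernels of compact support. To our
knowledge there is no likelihood theory for $1\ll b_n\ll n$, that is, for a kernel that is short relative to the window
but spans many events.

Our first result covers all these regimes at once. For a parametric baseline and any sequence $b_n$ above a constant, the
maximum likelihood estimator (MLE) is asymptotically normal and efficient, and the likelihood ratio statistic is
asymptotically $\chi^2$ (Theorem~\ref{thm:scale}). Gamma and Weibull kernels of every shape are included. For square
integrable families the information about the kernel is of order
\begin{equation}\label{eq:rate}
 r_n^2=n/b_n+\min(b_n,n).
\end{equation}
The first term comes from the start of the record, where the mean rate builds up from the empty history. The second comes
from fluctuations around the mean. The two known theories thus reach the rate $n^{-1/2}$ from different sources, and the
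rate falls to $n^{-1/4}$ when $b_n\asymp\sqrt n$.

Our second result concerns a fixed kernel and an unknown baseline. Chen and Hall \cite{CH16} pointed out that not every
feature of such a model can be identified from one path. We determine which ones can: a kernel of power type can be
learned modulo square integrable functions, and no further (Theorem~\ref{thm:dichotomy}). For a bounded kernel even the
presence of self-excitation cannot be detected consistently. For a Weibull kernel of shape at most $1/4$ every parameter
can be estimated, and we find the optimal rate for $\eta$ (Theorem~\ref{thm:weibull}). The closest analogues we know are
Gaussian: Hitsuda's description of the processes equivalent to Brownian motion \cite{Hit68}, and the fixed-domain theory
of Mat\'ern fields \cite{Z04,A10}.

When $n/b_n\to\infty$ there is no fixed stationary Hawkes process to which an ergodic theorem could be applied. We
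replace ergodicity by a concentration inequality for the information (Theorem~\ref{thm:conc}), whose constant depends
only on a bound for the branching ratio. Earlier inequalities for additive functionals, such as those in
\cite{HRR15,DK26}, rely on finite memory and a fixed event rate. Here the baseline is any integrable function. It may
vanish or be unbounded, and no moment or smoothness condition is put on the kernel.

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:conc} proves the concentration inequality.
Section~\ref{sec:param} derives from it a criterion for asymptotic normality and applies the criterion to
\eqref{eq:infill}. Section~\ref{sec:unknown} treats unknown baselines. Section~\ref{sec:examples} works out the
generalised Pareto, Gamma and Weibull kernels, and Section~\ref{sec:conclusion} lists what remains open. Preliminary
estimates are in Appendix~\ref{app:prep} and the proofs of three technical lemmas are in Appendix~\ref{app:tech}.

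\section{Setup and notation}\label{sec:setup}

Stretching time by the factor $b_n$ turns \eqref{eq:infill} into a process on $[0,T]$ with intensity
\begin{equation}\label{eq:model}
 \lambda_t=a\,\nu(t/T)+\int_0^{t-}g(t-s)\rmd N_s,\qquad T=b_n,\quad a=n/b_n .
\end{equation}
Likelihood ratios are unchanged. Sections~\ref{sec:conc} and \ref{sec:criterion} do not need this form. There a
\emph{model} on $[0,T]$ consists of an integrable baseline $\nu\ge0$ and a measurable kernel $g(s,t)\ge0$ that vanishes
for $t\le s$, and $\lambda_t=\nu(t)+\int g(s,t)\rmd N_s$. Every model in this paper satisfies the following condition.
\begin{itemize}
\item[{[C1]}] $\sup_s\int g(s,t)\rmd t\le\bar\eta$ for a fixed $\bar\eta\in(0,1)$.
\end{itemize}
We write $\rmd\bar N_t=\rmd N_t-\lambda_t\rmd t$ and $m(t)=\E\lambda_t$, so that $m(t)=\nu(t)+\int m(s)g(s,t)\rmd s$. A
\emph{linear form} with coefficients $(x_0,f)$ is a process $X_t=x_0(t)+\int f(s,t)\rmd N_s$. Intensities, their
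differences and their derivatives in a parameter are linear forms.

By \cite{HO74}, $N$ is the superposition of a Poisson process of \emph{clusters}. A cluster $C$ is a finite family tree.
Roots arrive with intensity $\nu$, and the children of a point $s$ form a Poisson process with intensity $g(s,\cdot)$.
The intensity measure of the clusters, which is finite, is denoted by $\Pi$.

For two models with laws $P,P'$, whose intensities $\lambda,\lambda'$ are evaluated on the same path, put
\[
 \D(P,P')=\E_P\int_0^T\big(\sqrt{\lambda_t}-\sqrt{\lambda'_t}\big)^2\rmd t,\qquad
 \rho(P,P')=\int\sqrt{\rmd P\rmd P'}.
\]
The letters $K$ and $c$ denote positive constants that may change from line to line and never depend on $n$, $a$ or $T$.
We write $x\asymp y$ if $cy\le x\le Ky$, use $*$ for convolution, and set $0/0=0$.

\section{Concentration of the Information}\label{sec:conc}

The predictable variation of the score and the Hellinger process are both, up to constants, integrals of the square of
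one linear form divided by another. Such integrals fluctuate no more than a Poisson variable does, up to a constant.

\begin{theorem}\label{thm:conc}
Let $X$ and $\Lambda$ be linear forms with coefficients $(x_0,f)$ and $(y_0,G)$, where $|x_0|\le y_0$,
$\int y_0<\infty$, $|f|\le G$ and $\sup_s\int G(s,t)\rmd t\le1$. Put $F=\int_0^TX_t^2/\Lambda_t\rmd t$. Under [C1] there
is a constant $K$, depending only on $\bar\eta$, such that
\[
 \log\E\, e^{z(F-\E F)}\le Kz^2\,\E F\qquad\text{for all }|z|\le1/K .
\]
\end{theorem}

The difficulty is that $\E F$ may be far smaller than the number of events, because of cancellation in $X$, and that
$\Lambda$ has no lower bound. We write $1/\Lambda=\int_0^\infty e^{-w\Lambda}\rmd w$ and reveal the clusters in random
order. For each $(t,w)$ this gives explicit martingales, to which we add a correction whose drift pays for their jumps.

Give the clusters independent uniform labels in $[0,1]$, and let $\E_\tau$ be conditional expectation given the clusters
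with label at most $\tau$. For a cluster $C$ and a time $t$ put $x=\sum_{s\in C}f(s,t)$ and $y=\sum_{s\in C}G(s,t)$, so
that $|x|\le y$. Define functions of $(t,w)\in[0,T]\times(0,\infty)$ by
\[
 \phi=\int(1-e^{-wy})\rmd\Pi,\quad V=\int x^2e^{-wy}\rmd\Pi,\quad
 Y_\tau=\E_\tau e^{-w\Lambda_t},\quad Z_\tau=\E_\tau\big[X_t^2e^{-w\Lambda_t}\big],
\]
and let $\iint$ denote integration in $(t,w)$. Weighting by $e^{-w\Lambda_t}$ turns the unrevealed clusters into a
Poisson process with intensity $(1-\tau)e^{-wy}\Pi$, under which $X_t$ has variance $(1-\tau)V$. Hence
\begin{equation}\label{eq:YZ}
 Y_\tau\le e^{-(1-\tau)\phi},\qquad Z_\tau\ge(1-\tau)VY_\tau,\qquad \iint Z_\tau=\E_\tau F .
\end{equation}
For a fixed additional cluster $C$, let
\[
 D_\tau(C)=\int_0^T\E_\tau\frac{|X_t|\,y+x^2}{\Lambda_t+y}\rmd t,\qquad
 \Gamma_\tau=\iint\Big(\frac\phi2e^{-(1-\tau)\phi/2}Z_\tau+VY_\tau\Big).
\]
The main estimate is the following lemma, proved in Appendix~\ref{app:tech}.

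\begin{lemma}\label{lem:jump}
We have $D_\tau(C)\le|C|$, and $\int D_\tau^2e^{c_1D_\tau}\rmd\Pi\le K_1\Gamma_\tau$ for constants $c_1,K_1>0$ that
depend only on $\bar\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
For $|\delta|\le1$ put
\[
 R_\tau=\big(1-e^{-(1-\tau)\phi/2}\big)Z_\tau+(1-\tau)VY_\tau,\qquad \Psi_\tau=\iint(Z_\tau+\delta R_\tau).
\]
By \eqref{eq:YZ}, $0\le R_\tau\le2Z_\tau$. Also $R_1=0$, so $\Psi_1=F$.

The martingales $Y$ and $Z$ are compensated sums of their jumps. When a cluster $C$ is revealed, these jumps are
$\Delta_CY=-(1-e^{-wy})Y$ and
\[
 \Delta_CZ=-(1-e^{-wy})Z+\E_{\tau}\big[(2X_tx+x^2)e^{-w(\Lambda_t+y)}\big],
\]
with all terms evaluated just before the jump. By \eqref{eq:YZ},
$|\Delta_C(Z+\delta R)|\le2|\Delta_CZ|+(1-e^{-wy})Z$. Since $|X_t|\le\Lambda_t$,
\[
 \int_0^\infty(1-e^{-wy})Z\rmd w=\E_\tau\frac{X_t^2\,y}{\Lambda_t(\Lambda_t+y)}\le\E_\tau\frac{|X_t|\,y}{\Lambda_t+y}.
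\]
Therefore $\iint|\Delta_C(Z+\delta R)|\le7D_\tau(C)\le7|C|$. This bound is $\Pi$-integrable, so Fubini's theorem shows
that $\Psi$ is the compensated sum of its jumps plus the drift $-\delta\Gamma_\tau\rmd\tau$.

The drift of $e^{z\Psi_\tau}$ is then $e^{z\Psi_\tau}$ times
\[
 -z\delta\Gamma_\tau+\int\big(e^{z\Delta_C\Psi}-1-z\Delta_C\Psi\big)\Pi(\mathrm dC).
\]
By $e^v-1-v\le v^2e^{|v|}/2$ and Lemma~\ref{lem:jump}, this is at most $(25K_1z^2-z\delta)\Gamma_\tau$ when
$7|z|\le c_1$. Take $|z|$ small and $\delta=25K_1z$. Then $e^{z\Psi}$ is a positive local supermartingale, and
\[
 \E e^{zF}\le e^{z\Psi_0}\le\exp\big(z\E F+50K_1z^2\,\E F\big).\qedhere
\]
\end{proof}

\begin{remark}
Take $X=\Lambda=\lambda$, a constant baseline and a convolution kernel of mass $\eta$. Then
$\Var F/\E F\to\eta^2/(1-\eta)^2$ as $T\to\infty$. So the bound has the right order, and $K$ must depend on $\bar\eta$.
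\end{remark}

The next consequence will take the place of the uniform law of large numbers in the usual proof of consistency.

\begin{proposition}\label{prop:aff}
Under [C1], $\rho(P,P')\le\exp\{-c\,\D(P,P')\}$, where $c$ depends only on $\bar\eta$.
\end{proposition}

\begin{proof}
Let $H=\int(\sqrt\lambda-\sqrt{\lambda'})^2\rmd t$, and let $L$ be the density with respect to $P$ of the absolutely
continuous part of $P'$. The variable $L^{1/2}e^{H/2}$ is the stochastic exponential of
$\int(\sqrt{\lambda'/\lambda}-1)\rmd\bar N$, so its mean is at most $1$. H\"older's inequality applied to
$L^{1/2}=(L^{1/2}e^{H/2})^{1/3}L^{1/3}(e^{-H/2})^{1/3}$ gives $\rho\le(\E e^{-H/2})^{1/3}$. With
$X=(\lambda-\lambda')/2$ and $\Lambda=(\lambda+\lambda')/2$ we have $H/2\le F\le H$. For a small fixed $z>0$,
Theorem~\ref{thm:conc} gives $\E e^{-H/2}\le\E e^{-zF}\le e^{-z\E F/2}\le e^{-z\D/4}$.
\end{proof}

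\section{Parametric Inference}\label{sec:param}

\subsection{A general criterion}\label{sec:criterion}

For each $n$, consider models indexed by $\theta$ in a compact convex set $\Theta^+\subset\R^d$. We assume that the sets
where $\nu$ and $g$ vanish do not depend on $\theta$, so that the laws $P_\theta$ are equivalent. We also assume that
$\nu$, $g$ and the log-likelihood
\[
 \ell_n(\theta)=\int_0^T\log\lambda_{t,\theta}\rmd N_t-\int_0^T\lambda_{t,\theta}\rmd t
\]
are twice continuously differentiable in $\theta$, with differentiation under the integral sign. The MLE $\hat\theta^n$
maximises $\ell_n$ over a compact set $\Theta$ in the interior of $\Theta^+$. The true value $\theta^*$ is interior to
$\Theta$.

Write $\partial_v$ for the derivative in $\theta$ along $v$, and
$\|X\|_\theta^2=\E_\theta\int X_t^2/\lambda_{t,\theta}\rmd t$. The Fisher information at $\theta^*$ is given by
$v^\top I_nv=\|\partial_v\lambda\|_{\theta^*}^2$. Let $A_n$ be invertible matrices and put $h=A_n(\theta-\theta^*)$. The
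following conditions are to hold for large $n$, uniformly in $\theta\in\Theta^+$ and in $v$ with $|A_nv|=1$.
\begin{itemize}
\item[{[C2]}] $\|\partial_v\lambda\|_\theta\le K(1+|h|)$ and $\|\partial_v^2\lambda\|_\theta\to0$.
\item[{[C3]}] $\D(P_{\theta^*},P_\theta)\ge c\min(|h|,|h|^2)$.
\item[{[C4]}] $\|A_n^{-1}\|\le n^{-\epsilon}$ for some $\epsilon>0$, and for every $p\ge0$,
\[
 \int\nu\,|\partial_\theta\log\nu|^p\rmd t+\int\!\!\int m(s)\,g\,|\partial_\theta\log g|^p\rmd s\rmd t\le K_p\,n .
\]
\end{itemize}
These conditions bound expectations only. They assume no limit and no regularity in time, and they allow different rates
in different directions.

\begin{theorem}\label{thm:criterion}
Under [C1]--[C4], the models are locally asymptotically normal at $\theta^*$, and $v^\top I_nv\asymp|A_nv|^2$ uniformly
in $v$ for large $n$. Moreover,
\begin{equation}\label{eq:clt}
 I_n^{1/2}(\hat\theta^n-\theta^*)\Rightarrow\mathcal N(0,\mathrm{Id}),\qquad
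 2\{\ell_n(\hat\theta^n)-\ell_n(\theta^*)\}\Rightarrow\chi^2_d ,
\end{equation}
and all moments converge in the first limit.
\end{theorem}

Local asymptotic normality means that the covariance in \eqref{eq:clt} is the H\'ajek--Le Cam bound
\cite[Chapter~8]{vdV98}. The proof follows the likelihood field method of Ibragimov and Has'minskii \cite{IH81}.
Theorem~\ref{thm:conc} enters through Proposition~\ref{prop:aff} and through the next lemma, proved in
Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:score}
Let $\xi=\partial_v\lambda/\lambda$, $J=\int\xi^2\lambda\rmd t$ and $\sigma^2=\E_\theta J$. Under [C1] and [C4], for
each $k>2$ and uniformly in $\theta$ and $|A_nv|=1$,
\[
 \E_\theta|J-\sigma^2|=o(1+\sigma),\quad \E_\theta\!\int|\xi|^k\lambda\rmd t=o(1+\sigma^2),\quad
 \E_\theta|\partial_v\ell_n(\theta)|^k\le K_k(1+\sigma)^k .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
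Let $L_n(h)$ be the likelihood ratio of $\theta^*+A_n^{-1}h$ to $\theta^*$. By [C2] it suffices to argue along
subsequences on which $A_n^{-\top}I_nA_n^{-1}$ converges to a matrix $\mathcal I$. Lemma~\ref{lem:score} and fact (F2) of
Appendix~\ref{app:prep} then give $S_n=A_n^{-\top}\partial_\theta\ell_n(\theta^*)\Rightarrow S\sim\mathcal N(0,\mathcal I)$.

\emph{Local expansion.} Fix $h$, and put $v=A_n^{-1}h$ and $\theta_x=\theta^*+xv$ for $0\le x\le1$. With all quantities
evaluated at $\theta_x$,
\[
 \partial_v^2\ell_n=-\sigma_x^2+\varepsilon_x,\qquad
 \varepsilon_x=\int\Big(\frac{\partial_v^2\lambda}{\lambda}-\xi^2\Big)\rmd\bar N-(J-\sigma_x^2).
\]
By [C2] and Lemma~\ref{lem:score}, $\sigma_x$ is bounded and $\sup_x\E_{\theta_x}|\varepsilon_x|\to0$. For
$0<\delta<1$ let $x_\delta=1\wedge\inf\{x:L_n(xh)\le\delta\}$. Then
\[
 \E_{\theta^*}\int_0^{x_\delta}|\varepsilon_x|\rmd x\le\delta^{-1}\int_0^1\E_{\theta_x}|\varepsilon_x|\rmd x\to0,
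\]
so Taylor's formula gives
\[
 \log L_n(x_\delta h)=x_\delta h^\top S_n-\int_0^{x_\delta}(x_\delta-x)\sigma_x^2\rmd x+o_P(1).
\]
The first two terms on the right are bounded by $|h^\top S_n|+K$. Hence $\limsup_n\PP(x_\delta<1)\to0$ as $\delta\to0$,
and $\log L_n(h)=h^\top S_n-c_n+o_P(1)$ for bounded constants $c_n$. The same argument started from $\theta_1$ shows that
$\log L_n(h)$ is tight under $P_{\theta_1}$, which means that $L_n(h)$ is uniformly integrable under $P_{\theta^*}$. As
its mean is $1$, we must have $c_n\to h^\top\mathcal Ih/2$. Thus
\begin{equation}\label{eq:lan}
 \log L_n(h)=h^\top S_n-\tfrac12h^\top\mathcal Ih+o_P(1).
\end{equation}
In particular $\E L_n(h)^{1/2}\to e^{-h^\top\mathcal Ih/8}$. Proposition~\ref{prop:aff} and [C3] give
\begin{equation}\label{eq:tail}
 \E L_n(h)^{1/2}\le e^{-c\min(|h|,|h|^2)},
\end{equation}
so $\mathcal I\ge8c\,\mathrm{Id}$. This proves the first two assertions.

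\emph{Localisation.} Take $k=d+2$. Let $Q$ be a unit lattice cube that meets $A_n(\Theta-\theta^*)$, at distance $r$ from
the origin. For large $n$ every such cube lies in $A_n(\Theta^+-\theta^*)$. By Lemma~\ref{lem:score} and [C2],
\[
 W_Q=\int_Q\big(L_n+|\nabla L_n^{1/k}|^k\big)\rmd h\qquad\text{satisfies}\qquad\E W_Q\le K(1+r)^k .
\]
Morrey's inequality bounds the H\"older norm of exponent $2/k$ of $L_n^{1/k}$ on $Q$ by $KW_Q^{1/k}$. So $L_n$ is tight
in the locally uniform topology. Also, if $W_Q\le M$ with $M\ge1$ and $\sup_QL_n\ge1$, then $L_n^{1/k}\ge1/2$ at all
points of $Q$ within distance $cM^{-1/2}$ of some point of $Q$, whence $\int_QL_n^{1/2}\ge cM^{-d/2}$. For $r\ge1$,
Markov's inequality and \eqref{eq:tail} give
\[
 \PP\big(\sup\nolimits_QL_n\ge1\big)\le K(1+r)^k/M+KM^{d/2}e^{-cr}.
\]
Choose $M=e^{cr/d}$ and sum over the cubes. Since $L_n\ge1$ at $\hat h=A_n(\hat\theta^n-\theta^*)$, we obtain
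$\PP(|\hat h|>r)\le Ke^{-cr}$ with new constants.

By \eqref{eq:lan} and the argmax theorem \cite[Corollary~5.58]{vdV98}, $\hat h\Rightarrow\mathcal I^{-1}S$. Likewise
$2\log L_n(\hat h)\Rightarrow S^\top\mathcal I^{-1}S$. This is \eqref{eq:clt}, and the tail bound gives the convergence
of moments.
\end{proof}

\subsection{Asymptotic normality at every time scale}\label{sec:scale}

We return to \eqref{eq:model}, with $\theta=(\theta_\nu,\theta_g)$, kernel $g(u;\theta_g)$ of mass
$\eta=\eta(\theta_g)\le\bar\eta$, and baseline
\[
 \nu(x;\theta)=(1-\eta)\,\mu(x;\theta_\nu),\qquad x\in[0,1].
\]
Thus $a\mu$ is the local equilibrium event rate. For a family of baselines that is closed under scalar multiples, such as
the B-splines of \cite{KCD24}, this is only a change of parameters. The following conditions are imposed on $\Theta^+$.
\begin{itemize}
\item[{[C5]}] $\mu$ is twice continuously differentiable in $\theta_\nu$. The functions $\mu$ and $1/\mu$, the first two
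derivatives in $\theta_\nu$, and the total variation of $\mu$ in $x$ are uniformly bounded. Also
$\|\mu(\cdot;\theta_\nu)-\mu(\cdot;\theta_\nu^*)\|_2\ge c|\theta_\nu-\theta_\nu^*|$.
\item[{[C6]}] $g$ is positive on $(0,\infty)$ and twice continuously differentiable in $\theta_g$, and:
\begin{itemize}
\item[(i)] $\sup_\theta(g|\partial_\theta\log g|^p+|\partial_\theta^2g|^2/g)$ is integrable for every $p\ge0$;
\item[(ii)] $t\mapsto\int_t^\infty\sup_\theta(g+|\partial_\theta g|+|\partial_\theta^2g|)\rmd u$ is square integrable;
\item[(iii)] for some $u_0$, the restriction of $g$ to $(0,u_0)$, as an element of $L^1$, determines $\theta_g$, and the
partial derivatives of $g$ at $\theta_g^*$ are linearly independent in $L^1(0,u_0)$.
\end{itemize}
\end{itemize}

\begin{theorem}\label{thm:scale}
Under [C5] and [C6] there is a constant $b_0$ with the following property. For every sequence $b_n\ge b_0$, the model
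\eqref{eq:infill} is locally asymptotically normal at $\theta^*$ and the MLE satisfies \eqref{eq:clt}. Uniformly in
$v=(v_\nu,v_g)$, and with $g$ evaluated at $\theta^*$,
\begin{equation}\label{eq:info}
 v^\top I_nv\asymp n|v_\nu|^2+\frac n{b_n}|v_g|^2+\int_0^{b_n}(b_n-u)\frac{(\partial_vg(u))^2}{1+b_ng(u)/n}\rmd u .
\end{equation}
If $\partial_\theta g$ is square integrable, the right side is of order $n|v_\nu|^2+r_n^2|v_g|^2$, with $r_n$ as in
\eqref{eq:rate}.
\end{theorem}

\begin{proof}
We verify [C2]--[C4]. Note that $r_n^2=a+T\min(a,1)$ and $r_n^4\ge n$. Let
$\Phi(\theta)=\{a(a+g(\cdot;\theta))\}^{1/2}$, and let $\|\cdot\|_T$ be the norm of $L^2((0,T),(T-u)\rmd u)$. Define
$A_n$ by
\[
 |A_nv|^2=n|v_\nu|^2+r_n^2|v_g|^2+\|\partial_v\Phi(\theta^*)\|_T^2 .
\]
Then $\|A_n^{-1}\|\le n^{-1/4}$, and [C4] follows from $m\le Ka$, [C5] and [C6](i).

\emph{Curvature.} We claim that
\begin{equation}\label{eq:curv}
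 \sup_\theta\Big\{\|\partial_\theta^2\Phi\|_T^2+n\int\frac{|\partial_\theta^2g|^2}{a+g}\rmd u\Big\}=o(r_n^4).
\end{equation}
The left side is at most
$Kn\int\sup_\theta\frac g{a+g}\big(|\partial_\theta^2g|^2/g+g|\partial_\theta\log g|^4\big)\rmd u$. Along a subsequence
with $a\to\infty$ this is $o(n)$, by dominated convergence. Along a subsequence with $a$ bounded it is $O(n)$, while
$r_n^2\ge cn$. This proves \eqref{eq:curv}.

\emph{The start-up term.} Write $\mu_T(t)=\mu(t/T)$. For integrable $f$ put $\bar f(t)=\int_t^\infty f$ and
\[
 e_f=a^{-1}f*m-\bar f(0)\,\mu_T .
\]
The function $m$, extended by zero to $t<0$, has total variation at most $Ka$, since it is the baseline convolved with a
measure of mass at most $1/(1-\bar\eta)$. Integration by parts gives $f*m-\bar f(0)m=-\bar f*\mathrm dm$, which has
$L^2$ norm at most $Ka\|\bar f\|_2$. For $f=g$ this function equals $(1-\eta)(m-a\mu_T)$. Hence, by [C6](ii),
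\begin{equation}\label{eq:transient}
 \|e_f\|_{L^2[0,T]}\le K\big(\|\bar f\|_2+|\bar f(0)|\big).
\end{equation}

\emph{Condition [C2].} Differentiating the intensity and taking expectations,
\begin{align*}
 a^{-1}\E_\theta\partial_v\lambda&=(1-\eta)\,\partial_v\mu_T+e_{\partial_vg},\\
 a^{-1}\E_\theta\partial_v^2\lambda&=(1-\eta)\,\partial_v^2\mu_T-2\,\partial_v\eta\,\partial_v\mu_T+e_{\partial_v^2g}.
\end{align*}
Lemma~\ref{lem:bounds}(i), \eqref{eq:curv} and \eqref{eq:transient} give
\begin{align*}
 \|\partial_v\lambda\|_\theta^2&\le K\big(n|v_\nu|^2+a|v_g|^2+\|\partial_v\Phi(\theta)\|_T^2\big),\\
 \|\partial_v^2\lambda\|_\theta^2&\le K\big(n|v_\nu|^2|v|^2+a|v_g|^4\big)+o(r_n^4)|v_g|^4 .
\end{align*}
For $|A_nv|=1$ the second bound tends to $0$. In the first, \eqref{eq:curv} gives
$\|\partial_v\Phi(\theta)\|_T\le1+r_n^2|v_g||\theta_g-\theta_g^*|\le1+|h|$ for large $n$.

\emph{Condition [C3].} Let $v=\theta-\theta^*$, $f=g-g^*$ and $\D=\D(P_{\theta^*},P_\theta)$, where a star marks
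evaluation at $\theta^*$. We use twice that an injective $C^1$ map from a compact parameter set to a normed space, with
injective derivative at $\theta^*$, moves $\theta$ a distance at least $c|\theta-\theta^*|$ from the image of
$\theta^*$.

First, $\int_0^{u_0}|f|\ge c|v_g|$, so $\int_0^{u_0}f^2/(1+g+g^*)\ge c|v_g|^2$ by the Cauchy--Schwarz inequality. For
$T\ge2u_0$, Lemma~\ref{lem:bounds}(ii) yields
\begin{equation}\label{eq:low1}
 T\min(a,1)|v_g|^2+\|\Phi(\theta)-\Phi(\theta^*)\|_T^2\le K\D .
\end{equation}

Second, form $e_f$ at $\theta^*$. Then
$a^{-1}\E_{\theta^*}(\lambda_\theta-\lambda_{\theta^*})=(1-\eta)(\mu_T-\mu_T^*)+e_f$. If $W$ is the norm of this
function in $L^2[0,T]$, then $aW^2\le K\D$ by Lemma~\ref{lem:bounds}(ii). As $T\to\infty$, $\mu_T^*\to\mu^*(0+)>0$
uniformly on $(0,u_0]$, and on that interval
\begin{align*}
 e_f-g^**e_f&=(1-\eta^*)f*\mu_T^*-(\eta-\eta^*)(\mu_T^*-g^**\mu_T^*)\\
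 &=\mu^*(0+)(1-\eta)(1-\eta^*)(q^*-q)+o(|v_g|),
\end{align*}
where $q(t)=(1-\int_0^tg)/(1-\eta)$. The value $q(0)$ determines $\eta$, and then $q'$ determines $g$. So by [C6](iii)
the map $\theta_g\mapsto q\in L^2[0,u_0]$ and its derivative at $\theta_g^*$ are injective. It follows that
$\|e_f\|_{L^2[0,u_0]}\ge c|v_g|$ for large $T$. Together with [C5] and \eqref{eq:transient} this gives
\[
 |v_g|\le K(W+|v_\nu|),\qquad \sqrt T\,|v_\nu|\le K(W+|v_g|).
\]
For $T\ge b_0$ with $b_0$ large, these imply $\sqrt T|v_\nu|+|v_g|\le KW$. With \eqref{eq:low1} we obtain
$n|v_\nu|^2+r_n^2|v_g|^2\le K\D$. Finally, Taylor's formula and \eqref{eq:curv} give
\[
 \|\partial_v\Phi(\theta^*)\|_T\le\|\Phi(\theta)-\Phi(\theta^*)\|_T+r_n^2|v_g|^2\le K(\sqrt\D+\D).
\]
Hence $|h|\le K(\sqrt\D+\D)$, which is [C3].

Theorem~\ref{thm:criterion} now applies. The integral in \eqref{eq:info} equals $4\|\partial_v\Phi(\theta^*)\|_T^2$. By
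the argument for \eqref{eq:low1} it is at least $cT\min(a,1)|v_g|^2$, so \eqref{eq:info} follows. It is also at most
$T\min\{\int(\partial_vg)^2,\ a\int(\partial_vg)^2/g\}$, which gives the last assertion.
\end{proof}

\begin{remark}
The second limit in \eqref{eq:clt} does not involve $b_n$. Likelihood ratio confidence regions are therefore valid
without deciding which scaling describes the data.
\end{remark}

\section{Inference with an Unknown Baseline}\label{sec:unknown}

Let $b_n=1$, so that $T=1$, $a=n$ and the kernel is fixed. Fix $L\ge1/(1-\bar\eta)$, and let $\V$ be the set of baselines
with $1/L\le\nu\le L$ and total variation at most $L$. We write $P^n_{\nu,g}$ for the law of the process. All kernels have
mass at most $\bar\eta$.

\begin{definition}
A kernel $g$ is of \emph{power type} if $g(u)\le K(1+1/u)$ and $g$ differs by a square integrable function from a finite,
possibly empty, sum $\sum_jc_ju^{\gamma_j-1}\1_{(0,1)}(u)$ with $0<\gamma_j\le1/2$.
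\end{definition}

\begin{theorem}\label{thm:dichotomy}
For two kernels $g$ and $g'$, let $\Delta=\int_0^1(1-u)\{g(u)-g'(u)\}^2\rmd u$.
\begin{itemize}
\item[(i)] If $\Delta<\infty$, there are $\nu,\nu'\in\V$ for which $P^n_{\nu,g}$ and $P^n_{\nu',g'}$ are mutually
contiguous. No test of $g$ against $g'$ is then consistent for all baselines in $\V$.
\item[(ii)] If $\Delta=\infty$, then $\rho(P^n_{\nu,g},P^n_{\nu',g'})\to0$ for all $\nu,\nu'\in\V$.
\item[(iii)] If $\Delta=\infty$ and both kernels are of power type, there is a test of $g$ against $g'$ whose two error
probabilities tend to zero uniformly over $\V$.
\end{itemize}
\end{theorem}

The test uses frequencies above the event rate $n$, where a baseline of bounded variation is negligible. Let
$\hat g(\omega)=\int_0^\infty e^{-i\omega u}g(u)\rmd u$, and define the normalised spectral density \cite{H71} and
periodogram
\[
 \Sigma_g(\omega)=|1-\hat g(\omega)|^{-2},\qquad
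 \hat\Sigma(\omega)=\frac1{N_1}\Big|\int_0^1e^{-i\omega s}\rmd N_s\Big|^2 .
\]
The following lemma is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:spec}
Suppose that $g(u)\le K_0(1+1/u)$, and that $\Omega\ge n$ satisfies $\Omega\int_{\{g>n\}}g\le K_0n$. Then for real
non-random $\psi\in L^2[n,\Omega]$,
\[
 \int_n^\Omega\psi\,(\hat\Sigma-\Sigma_g)\rmd\omega=O_P(\|\psi\|_2),
\]
uniformly in $\psi$, in $\nu\in\V$, and in $g$ and $\Omega$ subject to these bounds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(i) Take $\nu(t)=1-\int_0^tg$ and $\nu'(t)=1-\int_0^tg'$. Both lie in $\V$. Under either law $m\equiv n$ and
$\E(\lambda_t-\lambda'_t)=0$. From $\log x\le x-1$ and Lemma~\ref{lem:bounds}(i), the Kullback--Leibler divergence
satisfies
\begin{equation}\label{eq:KL}
 \mathrm{KL}(P^n_{\nu,g}\,|\,P^n_{\nu',g'})\le\E\int_0^1\frac{(\lambda_t-\lambda_t')^2}{\lambda_t'}\rmd t
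 \le K\int_0^1(1-u)\frac{(g-g')^2}{1+g'/n}\rmd u .
\end{equation}
This is at most $K\Delta$, and the same holds with the two laws exchanged. Bounded divergence implies contiguity.

(ii) Lemma~\ref{lem:bounds}(ii) and monotone convergence give $\D\to\infty$. Now apply Proposition~\ref{prop:aff}.

(iii) Both kernels lie in $L^{1+\epsilon}$ for some $\epsilon>0$, so Lemma~\ref{lem:spec} applies with
$\Omega=n^{1+\epsilon}$. Since $\Delta=\infty$, their sums of powers differ. Let $\gamma\le1/2$ be the least exponent at
which they do, and let $c_0\ne0$ be the difference of the coefficients. As $\omega\to\infty$,
\[
 \hat g(\omega)-\hat g'(\omega)=c_0\Gamma(\gamma)(i\omega)^{-\gamma}(1+o(1))+\chi(\omega),\qquad\chi\in L^2 .
\]
Also $\Sigma_g-\Sigma_{g'}=\Sigma_g\Sigma_{g'}\operatorname{Re}\{(\hat g-\hat g')\overline{(2-\hat g-\hat g')}\}$, and
$\hat g,\hat g'\to0$. Therefore
\[
 \Sigma_g-\Sigma_{g'}=2c_0\Gamma(\gamma)\cos(\pi\gamma/2)\,\omega^{-\gamma}(1+o(1))+O(|\chi|).
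\]
Let $\psi$ be the restriction of this function to $[n,\Omega]$. Then $\|\psi\|_2\to\infty$. The statistic
$\int\psi\{\hat\Sigma-(\Sigma_g+\Sigma_{g'})/2\}$ equals $\pm\|\psi\|_2^2/2+O_P(\|\psi\|_2)$, with the plus sign under
$g$ and the minus sign under $g'$. Its sign is the required test.
\end{proof}

\begin{remark}\label{rem:lost}
For general $b_n$, the baselines $1-\int_0^{b_nx}g$ lie in $\V$, and the same argument bounds the divergence by
$Kb_n\|g-g'\|_2^2$. So the term $n/b_n$ in \eqref{eq:rate} is due entirely to the parametric form of the baseline.
\end{remark}

\section{Examples of non-exponential kernels}\label{sec:examples}

We consider the three families of \cite{KCD24}, with shape $\alpha$ and scale $\beta$. The generalised Pareto, Gamma and
Weibull kernels are, respectively,
\[
 \frac\eta\beta\Big(1+\frac{\alpha u}\beta\Big)^{-1-1/\alpha},\qquad
 \frac{\eta\,u^{\alpha-1}e^{-u/\beta}}{\Gamma(\alpha)\beta^\alpha},\qquad
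 \frac{\eta\alpha\,u^{\alpha-1}e^{-(u/\beta)^\alpha}}{\beta^\alpha}.
\]

\subsection{Parametric baseline}

Let $(\eta,\alpha,\beta)$ range over a compact rectangle in $(0,1)\times(0,\infty)^2$, with
$\alpha\in[\alpha_1,\alpha_2]$. The suprema in [C6] are $O(u^{\epsilon-1})$ at zero for some $\epsilon>0$. At infinity
they decay faster than any power for the Gamma and Weibull kernels, and like $u^{-1-1/\alpha_2}$ times a power of
$\log u$ for the Pareto kernel. Hence [C6](i) always holds, and [C6](ii) holds provided that $\alpha_2<2$ in the Pareto
case.

The kernels are analytic in $u>0$, so it is enough to check [C6](iii) on $(0,\infty)$. The derivative of $\log g$ in
$\eta$ is constant. Its derivatives in $\beta$ and $\alpha$ grow like $u$ and $\log u$ for the Gamma kernel, and like
$u^\alpha$ and $u^\alpha\log u$ for the Weibull kernel. For the Pareto kernel the first is bounded and not constant, and
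the second grows like $\log u$. In each case the three derivatives are linearly independent.

Theorem~\ref{thm:scale} therefore covers Gamma and Weibull kernels of every shape, and Pareto kernels of shape below $2$.

\subsection{Unknown baseline}

All three families are of power type. Expanding them at $u=0$ and keeping the terms that are not square integrable shows,
by Theorem~\ref{thm:dichotomy}, that two kernels of one family can be told apart exactly when the entries in the last
column below differ.
\begin{center}
\begin{tabular}{lll}
\toprule
Kernel & Shape & What can be learned\\
\midrule
Exponential, Pareto & any & nothing\\
Gamma, Weibull & $\alpha>1/2$ & nothing\\
Gamma & $\alpha\le1/2$ & $\alpha$ and $\eta\beta^{-\alpha}$\\
Weibull & $1/4<\alpha\le1/2$ & $\alpha$ and $\eta\beta^{-\alpha}$\\
Weibull & $\alpha\le1/4$ & $\alpha$, $\beta$ and $\eta$\\
\bottomrule
\end{tabular}
\end{center}
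In the first two rows the process cannot even be told apart from an inhomogeneous Poisson process. In the first four rows
there is no consistent estimator of $\eta$. The last row is settled by the following theorem.

\begin{theorem}\label{thm:weibull}
Let $g$ be a Weibull kernel with $(\eta,\alpha,\beta)$ in a non-degenerate compact rectangle in
$(0,\bar\eta]\times(0,1/4]\times(0,\infty)$. Put $s_n^2=n^{(1-4\alpha)/(1-\alpha)}$ if $\alpha<1/4$, and $s_n^2=\log n$
if $\alpha=1/4$. There is an estimator of $(\eta,\alpha,\beta)$ whose error, for each $\alpha$, is $O_P(1/s_n)$ uniformly
in $\eta$, $\beta$ and $\nu\in\V$. No estimator of $\eta$ has error $o_P(1/s_n)$ in the same uniform sense, even if
$\alpha$ is known.
\end{theorem}

\begin{proof}
Write $g(u)=pu^{\alpha-1}e^{-qu^\alpha}$, so that $\eta=p/(\alpha q)$. For the lower bound, fix $\alpha$ and $p$ and
change $q$ by $1/s_n$. This changes $\eta$ by an amount of order $1/s_n$. By \eqref{eq:KL} the divergence is at most
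\[
 \frac K{s_n^2}\int_0^1\frac{u^{4\alpha-2}}{1+u^{\alpha-1}/n}\rmd u\le K,
\]
as one sees by splitting the integral at $u=n^{-1/(1-\alpha)}$. The two sequences of laws are contiguous, which proves
the lower bound.

For the upper bound, termwise Laplace transformation and analytic continuation give the convergent series
\[
 \hat g(\omega)=p\sum_{k\ge1}\frac{(-q)^{k-1}}{(k-1)!}\,\Gamma(k\alpha)\,(i\omega)^{-k\alpha}.
\]
Hence, for large $\omega$,
\begin{equation}\label{eq:expansion}
 \Sigma_g(\omega)=1+A\omega^{-\alpha}+B\omega^{-2\alpha}+\omega^{-3\alpha}E(\omega^{-\alpha};\alpha,A,B),
\end{equation}
where $E$ is smooth, $A=2p\Gamma(\alpha)\cos(\pi\alpha/2)$, and $B$ is $-2pq\Gamma(2\alpha)\cos(\pi\alpha)$ plus a
smooth function of $(\alpha,p)$. Here we use that $(\alpha,p,q)\mapsto(\alpha,A,B)$ is a diffeomorphism of
$(0,1/2)\times(0,\infty)\times\R$. Since $\int_{\{g>n\}}g\le Kn^{-\alpha/(1-\alpha)}$, Lemma~\ref{lem:spec} applies
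whenever $\Omega\le Kn^{1/(1-\alpha)}$.

By the lemma and \eqref{eq:expansion}, the ratio of the integrals of $\hat\Sigma-1$ over $[2n,4n]$ and $[n,2n]$ is
$2^{1-\alpha}+O_P(n^{-\alpha})$. Solve for $\alpha$ and round to the nearest multiple $\alpha_0$ of $(\log n)^{-2}$. With
probability tending to one, $\alpha_0$ is one of the at most three multiples within $(\log n)^{-2}$ of $\alpha$. We may
therefore treat it as non-random.

Put $\Omega=n^{1/(1-\alpha_0)}$, and let $\mathsf P$ be the orthogonal projection in $L^2[n,\Omega]$ onto the span of
\[
 e_1=\omega^{-\alpha_0},\qquad e_2=\omega^{-\alpha_0}\log(\Omega/\omega),\qquad e_3=\omega^{-2\alpha_0}.
\]
Let $\tilde g$ minimise $\|\mathsf P(\hat\Sigma-\Sigma_{\tilde g})\|_2$ among the kernels of the family whose shape is
within $(\log n)^{-2}$ of $\alpha_0$. Applying Lemma~\ref{lem:spec} to an orthonormal basis of the span gives
\begin{equation}\label{eq:proj}
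 \|\mathsf P(\Sigma_{\tilde g}-\Sigma_g)\|_2\le2\|\mathsf P(\hat\Sigma-\Sigma_g)\|_2=O_P(1).
\end{equation}

The substitution $x=\log(\Omega/\omega)$ maps $e_1,e_2,e_3$ isometrically to multiples of $e^{-(1/2-\alpha_0)x}$,
$xe^{-(1/2-\alpha_0)x}$ and $e^{-(1/2-2\alpha_0)x}$, on an interval whose length tends to infinity. If $\alpha<1/4$,
these converge to linearly independent elements of $L^2(0,\infty)$. If $\alpha=1/4$, the first two do, and the third
tends weakly to zero once normalised. So the normalised Gram matrix is uniformly non-singular. Moreover,
$\|e_3\|_2\asymp s_n$ and $\|e_1\|_2\asymp\|e_2\|_2\ge cn^\alpha s_n$.

Use the coordinates $(A',\alpha,B)$ with $A'=A\Omega^{\alpha_0-\alpha}$. By \eqref{eq:expansion}, uniformly on
$[n,\Omega]$,
\[
 \partial_{A'}\Sigma=e_1(1+o(1)),\qquad \partial_\alpha\Sigma=A'e_2+o(e_1+e_2),\qquad \partial_B\Sigma=e_3(1+o(1)).
\]
Integrate these along the segment from the true to the estimated coordinates. Then \eqref{eq:proj} shows that the errors
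in $A'$ and $\alpha$ are $O_P(n^{-\alpha}/s_n)$, and that the error in $B$ is $O_P(1/s_n)$. The error in $A$ is then
$O_P(n^{-\alpha}\log n/s_n)$. As $(\eta,\alpha,\beta)$ is a smooth function of $(\alpha,A,B)$, the proof is complete.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Likelihood inference for a subcritical Hawkes process needs neither an ergodic limit nor a particular scaling of the
kernel. The scaling does determine the precision, through the start-up and fluctuation terms in \eqref{eq:info}. An
unknown baseline removes the start-up term, and a fixed kernel can then be learned only through its singularities.

Three questions remain open here. For an unknown baseline and $1\ll b_n\ll n$ we have only the lower bound of
Remark~\ref{rem:lost}. We have not shown that the estimator in Theorem~\ref{thm:weibull} attains the best constant.
Finally, our bounds are not uniform as the branching ratio approaches one.

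\appendix

\section{Preparation of proofs}\label{app:prep}

We use three standard facts, in which $\xi$ and $\xi_n$ are predictable.
\begin{itemize}
\item[(F1)] For $k\ge2$, $\E|\int\xi\rmd\bar N|^k\le K_k\{\E(\int\xi^2\lambda\rmd t)^{k/2}+\E\int|\xi|^k\lambda\rmd t\}$
\cite{N75}.
\item[(F2)] If $\int\xi_n^2\lambda\rmd t$ tends in probability to a constant $\sigma^2$ and
$\E\int\xi_n^4\lambda\rmd t\to0$, then $\int\xi_n\rmd\bar N\Rightarrow\mathcal N(0,\sigma^2)$ \cite[Chapter~VIII]{JS03}.
\item[(F3)] A square integrable functional $U$ of the clusters satisfies $\Var U\le\int\E(\Delta_CU)^2\,\Pi(\mathrm dC)$,
where $\Delta_CU$ is the change in $U$ when $C$ is added \cite[Theorem~18.7]{LP17}.
\end{itemize}
Let $\mathcal Gh(s)=\int g(s,t)h(t)\rmd t$. For a point $s$ of a cluster $C$, let $\kappa_s$ be the number of points of
$C$ whose generation is at least that of $s$.

\begin{lemma}\label{lem:cluster}
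Under [C1] the following hold, with $c$ and $K$ depending only on $\bar\eta$.
\begin{itemize}
\item[(i)] For real or complex $h\in L^2(m)$ and $\bar h=\sum_{k\ge0}\mathcal G^kh$,
\[
 \Var\int h\rmd N=\int\Big|\sum_{s\in C}h(s)\Big|^2\rmd\Pi=\int|\bar h|^2m\rmd s,
\]
and this lies between $\frac14\int|h|^2m\rmd s$ and $K\int|h|^2m\rmd s$.
\item[(ii)] For $h\ge0$, $\int\sum_{s\in C}h(s)e^{c\kappa_s}\rmd\Pi\le K\int\sum_{s\in C}h(s)\rmd\Pi=K\int hm\rmd s$.
\item[(iii)] For a finite function $p\ge0$, the measure $\exp\{-\sum_{s\in C}p(s)\}\,\Pi(\mathrm dC)$ is the cluster
measure of another model satisfying [C1].
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first equality is the variance formula for a Poisson sum. By the Cauchy--Schwarz inequality and
$\int m(s)g(s,t)\rmd s\le m(t)$, the operator $\mathcal G$ has norm at most $\bar\eta^{1/2}$ on $L^2(m)$. Since
$h=\bar h-\mathcal G\bar h$, we have $\int h\rmd N=\int\bar h\rmd\bar N+\int\bar h\nu\rmd t$. The second equality and
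both bounds follow.

(ii) Consider a Galton--Watson tree with Poisson$(\bar\eta)$ offspring, and let $q_i$ be the mean of
$\exp(c\,\#\{\text{points of generation}\ge i\})$. Fix $q\in(1,1/\bar\eta)$ and take $c=\log q-\bar\eta(q-1)>0$. The
increasing map $x\mapsto e^{c+\bar\eta(x-1)}$ fixes $q$, so induction on the depth gives $q_0\le q$. Also
$q_{i+1}=e^{\bar\eta(q_i-1)}$, and this map has slope at most $\bar\eta q<1$ on $[1,q]$. Hence
$q_i-1\le(\bar\eta q)^i(q-1)$, and $\prod_iq_i<\infty$.

Apply the Mecke equation \cite[Theorem~4.1]{LP17} successively along the ancestral line $s_0,\dots,s_k$ of a point of
generation $k$. The contribution of that generation to the left side of (ii) is
\[
 \int\nu(s_0)g(s_0,s_1)\cdots g(s_{k-1},s_k)\,h(s_k)\,\E e^{c\kappa}\rmd s_0\cdots\mathrm ds_k .
\]
Here an independent cluster is grown from each $s_j$, and $\kappa$ is the sum over $j$ of its numbers of points at depth
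at least $k-j$. Each cluster is dominated by the Galton--Watson tree, so $\E e^{c\kappa}\le\prod_iq_i$. Sum over $k$.

(iii) Let $P_s$ be the law of a cluster with root $s$. Let $\pi(s)\in(0,1]$ be the mean under $P_s$ of the weight
$\exp\{-\sum_{s'\in C}p(s')\}$, and let $\tilde P_s$ be the weighted law, normalised. Under $P_s$ the subtrees of the
children of $s$ form a Poisson process with intensity $\int g(s,t)P_t\rmd t$. The weight is a product over these
subtrees, so under $\tilde P_s$ they form a Poisson process with intensity $\int g(s,t)\pi(t)\tilde P_t\rmd t$. The
weighted measure is therefore the cluster measure of the model with baseline $\nu\pi$ and kernel $g(s,t)\pi(t)$.
\end{proof}

For stationary models with kernels of compact support, a norm with a weight of the form $1/(a+g)$ appears in
\cite[Lemma~2.1]{DR26}. We need bounds that are uniform in $a$ and $T$.

\begin{lemma}\label{lem:bounds}
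Consider \eqref{eq:model} with $1/L\le\nu\le L$. The following hold with constants depending only on $L$ and $\bar\eta$.
\begin{itemize}
\item[(i)] If $X$ is a linear form with integrable kernel $f(t-s)$, and $g'\ge0$ has mass at most $1$, then
\[
 \E\int_0^T\frac{X_t^2\rmd t}{a+(g'*\mathrm dN)_t}\le\frac Ka\int_0^T(\E X_t)^2\rmd t
 +K\int_0^T(T-u)\frac{af^2}{a+g'}\rmd u .
\]
\item[(ii)] If $P'$ is the law of a second model of the same kind, then
\[
 \D(P,P')\ge\frac ca\int_0^T\{\E(\lambda_t-\lambda_t')\}^2\rmd t+c\int_0^T(T-u)\frac{a(g-g')^2}{a+g+g'}\rmd u .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Throughout, $m\le Ka$.

(i) Let $f_1=f\1\{g'\le a\}$ and $f_2=f-f_1$, and write
\[
 X=\E X+(f_1*\mathrm dN-f_1*m)+f_2*\mathrm dN-f_2*m .
\]
By Lemma~\ref{lem:cluster}(i), the second term has variance at most $Ka\int_0^tf_1^2$ at time $t$. By the Cauchy--Schwarz
inequality, $(f_2*\mathrm dN)^2/(g'*\mathrm dN)\le(f_2^2/g')*\mathrm dN$, whose mean is at most $Ka\int_0^tf_2^2/g'$.
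The same inequality gives $(f_2*m)^2/a\le Ka\int_0^tf_2^2/g'$. Now integrate over $t$.

(ii) Take $X=(\lambda-\lambda')/2$ and $\Lambda=(\lambda+\lambda')/2$, with kernels $f=(g-g')/2$ and $G=(g+g')/2$. Then
$\D\ge\E F$ and $\E\Lambda_t\le Ka$. The first term comes from $\E[X_t^2/\Lambda_t]\ge(\E X_t)^2/\E\Lambda_t$.

For the second we use \eqref{eq:YZ} at $\tau=0$. Jensen's inequality gives $Y_0\ge e^{-Kaw}$. A root has no children with
probability at least $e^{-1}$, and keeping only such clusters gives $V\ge ca\int_0^tf^2e^{-wG}\rmd u$. Hence
\[
 \E\frac{X_t^2}{\Lambda_t}\ge\int_0^\infty VY_0\rmd w\ge c\int_0^t\frac{af^2}{Ka+G}\rmd u .
\]
Integrate over $t$ and average the two bounds.
\end{proof}

\section{Proofs of the technical lemmas}\label{app:tech}

\subsection*{Proof of Lemma~\ref{lem:jump}}

Fix $\tau$, write $D=D_\tau(C)$, and let $c$ be the constant of Lemma~\ref{lem:cluster}(ii). For $s\in C$ put
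\[
 \zeta_s=\int_0^T\E_\tau\frac{G(s,t)|X_t|+|f(s,t)|\,|x|}{\Lambda_t+y}\rmd t .
\]
Since $|X_t|\le\Lambda_t$, $|x|\le y$ and $|f|\le G$, we have $\zeta_s\le1$. Also $D\le M:=\sum_{s\in C}\zeta_s$, so
$D\le|C|$.

For every $j$, at most $j$ points of $C$ have $\kappa_s\le j$, because the one of lowest generation counts all the
others. The points with $\kappa_s>M/2$ therefore contribute at least $M/2$ to $M$. By the Cauchy--Schwarz inequality,
\[
 \frac{M^2}4\le\Big(\sum_{s\in C}\zeta_s^2e^{c\kappa_s}\Big)\,e^{-cM/4}\sum_{j\ge1}e^{-cj/2},
\]
and so
\begin{equation}\label{eq:split}
 D^2e^{cD/4}\le K\sum_{s\in C}\zeta_s^2e^{c\kappa_s}.
\end{equation}

We bound the two parts of $\zeta_s$ in turn. Let $U_t$ be the distribution function of $\Lambda_t$ under $\E_\tau$,
evaluated at $\Lambda_t$. Under $\E_\tau$ it is stochastically at least uniform, so $\E_\tau U_t^{-1/2}\le2$. By
Markov's inequality and \eqref{eq:YZ}, $U_t\le e^{w\Lambda_t-(1-\tau)\phi}$ for every $w>0$. Using the Cauchy--Schwarz
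inequality and then $(\Lambda_t+y)^{-2}=\frac94\int_0^\infty we^{-3w(\Lambda_t+y)/2}\rmd w$, we obtain
\begin{align*}
 \Big(\int\E_\tau\frac{G(s,t)|X_t|}{\Lambda_t+y}\rmd t\Big)^2
 &\le2\int G(s,t)\,\E_\tau\frac{X_t^2U_t^{1/2}}{(\Lambda_t+y)^2}\rmd t\\
 &\le\frac92\iint wG(s,t)e^{-wy}e^{-(1-\tau)\phi/2}Z_\tau .
\end{align*}
For the second part, the Cauchy--Schwarz inequality gives
\[
 \Big(\int\E_\tau\frac{|f(s,t)|\,|x|}{\Lambda_t+y}\rmd t\Big)^2\le D\int\E_\tau\frac{f(s,t)^2}{\Lambda_t+y}\rmd t
 =D\iint f(s,t)^2e^{-wy}Y_\tau .
\]
Inserting both bounds into \eqref{eq:split},
\[
 \frac{D^2e^{cD/4}}{1+D}\le K\iint e^{-wy}\sum_{s\in C}e^{c\kappa_s}
 \Big\{wG(s,t)e^{-(1-\tau)\phi/2}Z_\tau+f(s,t)^2Y_\tau\Big\}.
\]

Integrate with respect to $\Pi$. For fixed $(t,w)$, the measure $e^{-wy}\Pi$ is a cluster measure by
Lemma~\ref{lem:cluster}(iii). The function $f(\cdot,t)$ is square integrable for its mean density, because
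$\sum_sf(s,t)^2\le y^2$. Parts (i) and (ii) of that lemma therefore give
\begin{align*}
 \int e^{-wy}\sum_{s\in C}e^{c\kappa_s}wG(s,t)\rmd\Pi&\le K\int wye^{-wy}\rmd\Pi\le K\phi,\\
 \int e^{-wy}\sum_{s\in C}e^{c\kappa_s}f(s,t)^2\rmd\Pi&\le K\int e^{-wy}\sum_{s\in C}f(s,t)^2\rmd\Pi\le4KV .
\end{align*}
The lemma follows with $c_1=c/8$.\qed

\subsection*{Proof of Lemma~\ref{lem:score}}

Split each coefficient of $\partial_v\lambda$ according to whether $|\partial_\theta\log\nu|$, respectively
$|\partial_\theta\log g|$, is at most $n^{\epsilon/2}$ or not. This gives $\xi=\xi'+\xi''$ with
$|\xi'|\le\delta:=n^{-\epsilon/2}$. Define $J'$ and $J''$ from $\xi'$ and $\xi''$ as $J$ is defined from $\xi$.

The variable $\xi''_t$ is an average of the discarded logarithmic derivatives, with weights $\nu(t)/\lambda_t$ and
$g(s,t)/\lambda_t$. By Jensen's inequality and [C4], $\E\int|\xi''|^p\lambda\rmd t$ decays faster than any power of $n$
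for each $p\ge1$. Theorem~\ref{thm:conc} with $z=\pm c/(1+\sqrt{\E F})$ shows that
\begin{equation}\label{eq:moments}
 (\E|F-\E F|^k)^{1/k}\le K_k(1+\sqrt{\E F}).
\end{equation}
With $X=\Lambda=\lambda$ this gives $\E(\int\lambda\rmd t)^p\le K_pn^p$. By H\"older's inequality,
\[
 \E(J'')^k\le\Big(\E\int|\xi''|^{4k}\lambda\rmd t\Big)^{1/2}\Big(\E\Big(\int\lambda\rmd t\Big)^{2k-1}\Big)^{1/2}\to0 .
\]

Next apply \eqref{eq:moments} with $\Lambda=\lambda$ and $X=\xi'\lambda/\delta$, so that $F=J'/\delta^2$. The $L^k$ norm
of $J'-\E J'$ is then at most $K_k\delta(\delta+\sqrt{\E J'})$. Since $|\sqrt J-\sqrt{J'}|\le\sqrt{J''}$, the $L^k$ norm
of $J-\sigma^2$ is $o(1+\sigma)$. This contains the first assertion. The second follows from
$\E\int|\xi'|^k\lambda\rmd t\le\delta^{k-2}\E J'$. The third follows from (F1), as
$\partial_v\ell_n(\theta)=\int\xi\rmd\bar N$.\qed

\subsection*{Proof of Lemma~\ref{lem:spec}}

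Assume that $\|\psi\|_2=1$, and put
\[
 \varphi(u)=\int\psi(\omega)\cos(\omega u)\rmd\omega,\qquad
 U=\sum_{s\ne s'}\varphi(s-s'),\qquad \sigma=\int\psi\,(\Sigma_g-1)\rmd\omega,
\]
where the sum is over ordered pairs of events. Then $\|\varphi\|_2\le K$ and $\|\varphi\|_\infty^2\le\Omega$. The
quantity in the lemma equals $(U-N_1\sigma)/N_1$. Since $\E N_1\asymp n$ and $\Var N_1\le Kn$, it suffices to show that
\[
 \sigma^2\le Kn,\qquad|\E U-\sigma\,\E N_1|\le Kn,\qquad\Var U\le Kn^2 .
\]

For the first bound, $|\Sigma_g-1|\le K|\hat g|$. Splitting $g$ at the level $n$ and using Plancherel's theorem gives
$\int_0^\Omega|\hat g|^2\le K\int_{\{g\le n\}}g^2+2\Omega(\int_{\{g>n\}}g)^2\le Kn$.

For the second, let $R=\sum_{k\ge1}g^{*k}$ and $R_x=R\1_{(0,x)}$. Then $\Sigma_g=|1+\hat R|^2$, and
Lemma~\ref{lem:cluster}(i) gives
\[
 \E\Big|\int_0^1e^{-i\omega s}\rmd N_s\Big|^2=|\hat m(\omega)|^2+\int_0^1m(s)\,|1+\hat R_{1-s}(\omega)|^2\rmd s ,
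\]
where $\hat m$ is the transform of $m\1_{[0,1]}$. That function has total variation at most $Kn$, so
$|\hat m(\omega)|\le Kn/\omega$ and $\int|\psi||\hat m|^2\le K\sqrt n$. In a sum of $k$ positive terms equal to $u$, one
term is at least $u/k$. Hence $g^{*k}(u)\le k\bar\eta^{k-1}K_0(1+k/u)$, so that $R(u)\le K(1+1/u)$ and
$\|R-R_x\|_2^2\le K/x$ for $x\le1$. By Plancherel's theorem, $|1+\hat R_x|^2-\Sigma_g$ has $L^2$ norm at most
$Kx^{-1/2}$. This is integrable over $x\in(0,1)$, and the second bound follows.

For the third we use (F3), with
\[
 \Delta_CU=\sum_{s\ne s'\in C}\varphi(s-s')+2\sum_{s\in C}\int\varphi(s-s')\rmd N_{s'} .
\]
Each integral in the last sum has variance at most $Kn$ and mean at most $\int|\psi||\hat m|\le K\sqrt n$ in absolute
value. As $\int|C|^2\rmd\Pi\le Kn$, that sum contributes at most $Kn^2$.

The square of the first sum is at most $|C|^2\sum_{s\ne s'}\varphi(s-s')^2$. This only increases if the cluster is
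continued beyond time $1$, so that it becomes a Galton--Watson tree with independent delays of density $g/\eta$. (If
$\eta=0$ the sum is empty.) Condition on the tree and on all delays except one on the path from $s$ to $s'$. The mean of
$\varphi(s-s')^2$ is then at most
\[
 \eta^{-1}\Big(n\|\varphi\|_2^2+\|\varphi\|_\infty^2\int_{\{g>n\}}g\Big)\le Kn/\eta .
\]
The tree satisfies $\E[|C|^4;\,|C|\ge2]\le K\eta$, and $\Pi$ has mass at most $Ln$. So the first sum also contributes at
most $Kn^2$.\qed

\end{document}
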